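# CYCLES OF THE REWEIGHTED ℓ₁ − γℓ₂ METHOD FOR LEAST ABSOLUTE DEVIATION REGRESSION AND A SHARP BOUND ON THEIR LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reweighted ℓ₁ minimization is a descent method and therefore cannot cycle. We show that this property is lost when the same weights are placed inside the penalty ℓ₁ − γℓ₂, as in the penalized least absolute deviation (LAD) method of Qin and Zhang. First, for every γ ∈ (0,1] and every nonconstant smooth positive weight rule, there are LAD data on which the reweighting cycles, although each subproblem has only one stationary point. Second, for the standard weights, the shortest such cycle has length 3√3π/γ + O(1), and length two is possible exactly when γ > 1/√2. The lower bounds hold for every loss function. We also give correlated Gaussian designs on which the method fails to converge with probability tending to one, for both Gaussian noise and Cauchy noise.

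**Key words:** *sparse linear regression, least absolute deviation, iterative reweighting, difference of norms, cycling*

**Mathematics Subject Classification:** *90C26, 65K10, 62J07*

## 1 Introduction

Linear regression with many more unknowns than observations arises throughout statistics and signal processing. The data satisfy
$$y=Ax^*+e,$$
where $A$ is an $n\times m$ matrix, $x^*$ is sparse and $e$ is noise. The ℓ₁ penalized LAD estimator [15] tolerates heavy-tailed noise. Two common ways to obtain sparser solutions are to reweight the ℓ₁ norm [4] and to subtract the ℓ₂ norm from it [6, 16]. Qin and Zhang [13] combined these ideas in the model
$$\min_x\ L(x)+\lambda R(Wx),\qquad R(v)=\|v\|_1-\gamma\|v\|_2, \tag{1.1}$$
where $L(x)=\|y-Ax\|_1$, $\lambda>0$ and $W$ is a positive diagonal matrix.

Their method DCA-RPLAD [13, Algorithm 4.6] has two loops. The inner loop treats (1.1) by a sequence of linear programs. The outer loop is
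$$W^{(1)}=I,\qquad x^{(l)}\text{ solves (1.1) with }W=W^{(l)},\qquad W^{(l+1)}=W(x^{(l)}). \tag{1.2}$$
Here $W(z)=\operatorname{diag}(w(|z_1|),\dots,w(|z_m|))$ and
$$w(t)=\frac1{t+\varepsilon}. \tag{1.3}$$
In [13], ε is the larger of $10^{-3}$ and the $i_0$th largest magnitude of the iterate, with $i_0=n/[4\log(m/n)]$. Thus $\varepsilon=10^{-3}$ as long as the iterates are sparse. The outer loop stops on convergence or after a prescribed number of rounds. Convergence is proved only for the inner loop, and the experiments use two outer rounds. This raises the question of whether the outer loop converges at all.

For γ = 0, each round decreases $L(x)+\lambda\sum_i\log(|x_i|+\varepsilon)$ [4]. Merit functions of this kind underlie the convergence theory of reweighting; see, e.g., [5, 7, 11, 17]. For γ > 0, the convergence results in [10, 13, 16] keep the penalty fixed. The closest negative result that we know is due to Aravkin, Burke and He [1], who showed that a reweighted least squares method can miss the sparse solution because of its smoothing update. The obstruction found here is present with constant smoothing, and it rules out every merit function.

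The main contributions of this paper are as follows.

(a) For every γ ∈ (0,1] and every nonconstant weight rule, the iteration (1.2) cycles on some LAD problem with two unknowns. No choice of stationary points in the subproblems avoids the cycle (Theorem 4.3).

(b) For the rule (1.3) with fixed ε, the least length $P(\gamma)$ of such a cycle, over all dimensions, satisfies
$$\frac{3\sqrt3\,\pi}{\gamma}-40<P(\gamma)\le\frac{3\sqrt3\,\pi}{\gamma}+2. \tag{1.4}$$
Moreover, $P(\gamma)=2$ if and only if $\gamma>1/\sqrt2$ (Theorem 4.4).

(c) For every γ ∈ (0,1], there is a high dimensional Gaussian design on which DCA-RPLAD fails to converge with probability tending to one. The columns are normalized, the penalty level is of order $\sqrt{n\log m}$, and ε is chosen as in [13] (Theorem 5.2).

The construction uses an idea from monotone operator theory. A plane rotation through θ is $p$-cyclically monotone exactly when $|\theta|\le\pi/p$, with regular polygons as the extremal configurations [2, 3]. Polygonal cycles have also been used to analyze the heavy-ball method [8]. To obtain a matching lower bound, we must show that large cycles in any dimension cannot be much shorter than small planar ones. This is done with a sharp norm inequality and an isoperimetric estimate.

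The rest of this paper is organized as follows. Section 2 contains the definitions and two inequalities. Section 3 proves the lower bound. Section 4 constructs the cycles and records a modification that terminates. Section 5 gives an explicit example and treats random data. Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\mathbf 1$ for the all-one vector. Products, powers, logarithms and absolute values of vectors are componentwise. A vector is positive if all its entries are. We put $\partial_1(x)=\partial\|\cdot\|_1(x)$ and $\partial_2(x)=\partial\|\cdot\|_2(x)$. The points of a cycle of length $p$ are indexed modulo $p$. Throughout, $0<\gamma\le1$.

## 2 Preliminaries and Two Norm Inequalities

In this section, we first define the cycles to be studied. We then prove the inequalities that produce the constants $3\sqrt3$ and $\sqrt2$.

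A *weight rule* is a continuous function $w:[0,\infty)\to(0,\infty)$ that is $C^1$ on $(0,\infty)$. For a finite convex loss $L$, a point $x$ is *stationary* for (1.1), as in [13], if
$$0\in\mathcal G(W,x):=\partial L(x)+\lambda W\big(\partial_1(x)-\gamma\,\partial_2(Wx)\big).$$
Equivalently, for some $v\in\partial_2(Wx)$, the point $x$ solves the convex problem
$$\min_{x'}\ L(x')+\lambda\big(\|Wx'\|_1-\gamma\langle v,Wx'\rangle\big). \tag{2.1}$$
Every minimizer of (1.1) is stationary.

The inner loop of [13] starts at $x=0$ and repeatedly solves (2.1) with $v=Wx/\|Wx\|$, or with $v=0$ when $x=0$. We take it to be run until two consecutive iterates coincide (see [13, Theorem 4.4]). Its output is then stationary.

Define
$$\psi(z,x)=R(W(z)x),\qquad F(z,x)=L(x)+\lambda\psi(z,x).$$
For positive $z$ and $x$, the gradient of ψ in $x$ is
$$g(z,x)=W(z)\Big(\mathbf 1-\gamma\frac{W(z)x}{\|W(z)x\|}\Big). \tag{2.2}$$

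**Definition 2.1.** Distinct points $x^1,\dots,x^p$, with $p\ge2$, form a *descent cycle* if $F(x^k,x^{k+1})<F(x^k,x^k)$ for all $k$. They form a *forced cycle* if both of the following hold.

(i) The point $x^1$ is the global minimizer and the only stationary point of (1.1) for $W=I$.

(ii) For each $k$, the point $x^{k+1}$ is the global minimizer and the only stationary point of (1.1) for $W=W(x^k)$.

A forced cycle is a descent cycle, and (1.2) follows it with any solver that returns stationary points.

For a positive unit vector $u\in\mathbb R^m$, $m\ge2$, let
$$\sigma(u)=\Big(\sum_iu_i^4-\big(\sum_iu_i^3\big)^2\Big)^{1/2},\qquad \sigma_m=\sup_u\sigma(u).$$
Thus $\sigma(u)$ is the length of the component of $u^2$ orthogonal to $u$.

**Lemma 2.2.** *We have $\sigma_2=1/\sqrt{27}$, $\sigma_m\le2/\sqrt{27}$, and $\sigma_m\to2/\sqrt{27}$ as $m\to\infty$.*

*Proof.* For $m=2$ and $q=u_1u_2$, we have $\sigma(u)^2=q^2(1-2q)$, whose maximum is $1/27$. In general, let $S=\sum u_i^3$. Since $\max u_i\le S^{1/3}$,
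$$\sigma(u)^2\le S^{4/3}-S^2\le 4/27.$$
If $u_1=\sqrt{2/3}$ and the other entries are equal, then $\sigma(u)^2\to4/9-8/27=4/27$. □

**Lemma 2.3.** *Let $u$ be a positive unit vector, let $r$ be a positive vector, and put $v=ru/\|ru\|$. Then*
$$\sum_i\big[(r_i-1)v_i+(r_i^{-1}-1)u_i\big]\le\sqrt2\sum_i\frac{(r_i-1)^2}{r_i}. \tag{2.3}$$

*Proof.* Let $T$ be the right-hand side minus the left-hand side. Put $\rho=\|ru\|^{1/2}$, $\mu=\rho-\rho^{-1}$ and
$$f=r^{1/2}-r^{-1/2},\quad q=(uv)^{1/2},\quad s=\tfrac12(u+v),\quad d=\tfrac12(u-v),\quad N=\|s\|^2.$$
Then $q^2=s^2-d^2$, $\langle s,d\rangle=0$ and $N=(1+\langle u,v\rangle)/2\le1$. Since $r_i=\rho^2v_i/u_i$, we have $q_if_i=\rho v_i-u_i/\rho$. It follows that
$$(r_i-1)v_i+(r_i^{-1}-1)u_i=2s_if_i^2-\mu q_if_i,\qquad \sum_is_iq_if_i=\mu N.$$
Let $\eta_i=1-\sqrt2s_i$ and $h=f+\mu q/\sqrt8$. The last two identities give
$$\frac T{\sqrt2}=\sum_i\eta_i\Big(f_i^2+\frac{\mu q_if_i}{\sqrt2}\Big)+N\mu^2=\sum_i\eta_ih_i^2+\mu^2\Big(N-\frac18\sum_i\eta_iq_i^2\Big).$$
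Put $b=sq$ and $t=N^{-1}\sum s_iq_i^2\in[0,1]$. The coefficient of $\mu^2$ above is at least $N(7+\sqrt2t)/8$, while $\langle b,h\rangle=\mu N(1+t/\sqrt8)$. Since $(\sqrt8+t)^2\le2(7+\sqrt2t)$ on $[0,1]$, we obtain
$$\frac T{\sqrt2}\ge\sum_i\eta_ih_i^2+\frac{\langle b,h\rangle^2}{2N}. \tag{2.4}$$
This proves the lemma if every $\eta_i\ge0$.

Otherwise we may assume $s_1>1/\sqrt2$. Put $\beta=(N-s_1^2)^{1/2}<1/\sqrt2$ and $D=s_1^2-\beta^2>0$. From $N\le1$ we get $2s_1^2-1\le D\le1-2\beta^2$. Hence, for $i\ge2$,
$$-\eta_1=\frac{2s_1^2-1}{1+\sqrt2s_1}\le\frac D2\le\frac{1-2\beta^2}{1+\sqrt2\beta}\le\eta_i.$$
By (2.4), it suffices to show that
$$h_1^2\le\frac{\langle b,h\rangle^2}{ND}+\sum_{i\ge2}h_i^2. \tag{2.5}$$
Apply the Cauchy–Schwarz inequality to $b_1h_1=\langle b,h\rangle-\sum_{i\ge2}b_ih_i$. It bounds $b_1^2h_1^2$ by the right-hand side of (2.5) multiplied by
$$ND+\sum_{i\ge2}b_i^2\le(s_1^4-\beta^4)+\beta^2\Big(\beta^2-\sum_{i\ge2}d_i^2\Big)\le s_1^4-s_1^2d_1^2=b_1^2.$$
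The second inequality holds because $\langle s,d\rangle=0$ implies $s_1^2d_1^2\le\beta^2\sum_{i\ge2}d_i^2$. Since $b_1>0$, (2.5) follows. □

## 3 Lower Bound on the Cycle Length

The purpose of this section is to show that descent cycles are long when γ is small. We use the rule (1.3) with fixed $\varepsilon>0$. The loss $L$ may be any real-valued function.

We work in the coordinates $s=\log(x+\varepsilon\mathbf 1)$, which map the positive orthant onto the convex set $\Omega=(\log\varepsilon,\infty)^m$. Define
$$V(s)=W(x)x=\mathbf 1-\varepsilon e^{-s},\qquad U(s)=V(s)/\|V(s)\|.$$
Then $\langle g(x,x),dx\rangle=\langle\mathbf 1-\gamma U(s),ds\rangle$. The first lemma compares one step with the integral of this form.

**Lemma 3.1.** *Let $\gamma\le1/\sqrt2$, and let $z,x$ be positive. For $0\le\tau\le1$, put $x_\tau=z+\tau(x-z)$ and $s(\tau)=\log(x_\tau+\varepsilon\mathbf 1)$. If $\ell$ is the length of the curve $s$, then*
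$$\psi(z,x)-\psi(z,z)\ge\int_0^1\langle\mathbf 1-\gamma U(s),\dot s\rangle\,d\tau+(1-\sqrt2\gamma)\frac{\ell^2}{2+\ell}.$$

*Proof.* We may assume $x\ne z$. Fix $\tau>0$, and put $r_i=(x_{\tau,i}+\varepsilon)/(z_i+\varepsilon)$, $u=U(s(\tau))$ and $v=ru/\|ru\|$. By (2.2) and Lemma 2.3,
$$\begin{aligned}\tau\langle g(z,x_\tau)-g(x_\tau,x_\tau),x-z\rangle&=\sum_i\big[(r_i-1)(1-\gamma v_i)+(r_i^{-1}-1)(1-\gamma u_i)\big]\\&\ge(1-\sqrt2\gamma)\sum_i\frac{(r_i-1)^2}{r_i}.\end{aligned}$$
Since $\ddot s_i=-\dot s_i^2$, we have
$$\frac{(r_i-1)^2}{\tau r_i}=\dot s_i(0)-\dot s_i(\tau)=\int_0^\tau\dot s_i(\tau')^2\,d\tau'.$$
Divide the preceding inequality by τ and integrate. It remains to prove that
$$E:=\int_0^1\!\int_0^\tau\nu(\tau')^2\,d\tau'd\tau\ge\frac{\ell^2}{2+\ell},\qquad\text{where }\nu=\|\dot s\|>0.$$
From $\nu\dot\nu=-\sum\dot s_i^3$ we get $|\dot\nu|\le\nu^2$. Thus $\log\nu$ is 1-Lipschitz as a function of the arc length $a$. Changing variables gives
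$$E=\int_0^\ell\!\int_0^a\frac{\nu(a')}{\nu(a)}\,da'da\ge\int_0^\ell\!\int_0^ae^{a'-a}\,da'da=e^{-\ell}-1+\ell.$$
The inequality $e^{-\ell}\ge(2-\ell)/(2+\ell)$ finishes the proof. □

**Lemma 3.2.** *For every closed piecewise smooth curve of length Λ in Ω,*
$$\Big|\oint\langle U(s),ds\rangle\Big|\le\min\Big\{\Lambda,\ \frac{\sigma_m\Lambda^2}{4\pi}\Big\}.$$

*Proof.* The first bound follows from $\|U\|=1$. Differentiation gives
$$\frac{\partial U_i}{\partial s_j}=\frac{(\delta_{ij}-U_iU_j)(1-V_j)}{\|V\|}.$$
Therefore the Jacobian of $U$ minus its transpose is $U(U^2)^T-U^2U^T$, which has operator norm $\sigma(U)\le\sigma_m$.

Parametrize the curve by arc length $a$, and let $\bar s$ be its mean. The cone over the curve with vertex $\bar s$ lies in Ω and has area at most $\frac12\oint\|s-\bar s\|\,da$. Wirtinger's inequality gives $\oint\|s-\bar s\|^2da\le(\Lambda/2\pi)^2\Lambda$. By the Cauchy–Schwarz inequality, the area is at most $\Lambda^2/(4\pi)$. Stokes' theorem yields the second bound. □

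Now we present the main result of this section.

**Theorem 3.3.** *Consider the rule (1.3) and any loss on $\mathbb R^m$, $m\ge2$. The length $p$ of every descent cycle satisfies*
$$p>\frac{2\pi}{\sigma_m}\Big(\frac1\gamma-1-\sqrt2\Big). \tag{3.1}$$
*If $\gamma\le1/\sqrt2$, there is no descent cycle of length two.*

*Proof.* We may assume $\gamma\le1/\sqrt2$, since otherwise (3.1) is trivial. When the descent inequalities are added, the loss cancels and
$$\sum_k\big[\psi(x^k,x^{k+1})-\psi(x^k,x^k)\big]<0.$$
The function ψ is continuous and depends only on absolute values. The inequality therefore persists when each $x^k$ is replaced by $|x^k|+\delta\mathbf 1$ with small $\delta>0$. So we may assume that the points are positive.

Join the $p$ curves of Lemma 3.1 into a closed curve of length $\Lambda=\sum\ell_k$, and put $J=\oint\langle U,ds\rangle$. We have $\oint\langle\mathbf 1,ds\rangle=0$, and the Cauchy–Schwarz inequality gives $\sum\ell_k^2/(2+\ell_k)\ge\Lambda^2/(2p+\Lambda)$. Hence
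$$(1-\sqrt2\gamma)\frac{\Lambda^2}{2p+\Lambda}<\gamma J. \tag{3.2}$$
If $p=2$, the curve retraces itself, so $J=0$, contradicting (3.2). In general, (3.2) forces $\Lambda>0$, and Lemma 3.2 gives
$$J(2p+\Lambda)\le\Big(\frac{p\sigma_m}{2\pi}+1\Big)\Lambda^2.$$
Substitution in (3.2) proves (3.1). □

**Remark 3.4.** Theorem 3.3 applies whenever the solver moves only to points that improve on the current iterate. Examples are global minimization and the warm-started inner loop, with the current point kept in case of a tie. We claim no lower bound for runs that violate this condition or along which ε varies.

## 4 Construction of Cycles and Sharpness Analysis

In this section, we linearize the reweighting at a positive point, find a cycle of the linearized problem, and realize it with LAD data. The weight rule is arbitrary unless stated otherwise.

### 4.1 The linearized iteration

Let $\bar x$ be positive, and put $\bar W=W(\bar x)$, $N=\|\bar W\bar x\|$ and $u=\bar W\bar x/N$. Differentiating (2.2) gives, uniformly for bounded ζ and ξ,
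$$g(\bar x+\delta\zeta,\bar x+\delta\xi)=g(\bar x,\bar x)-\delta M\zeta-\delta H\xi+o(\delta). \tag{4.1}$$
Here $H=\gamma\bar W(I-uu^T)\bar W/N$ is positive semidefinite, and
$$M=\bar W\,C(u)\operatorname{diag}\Big(-\frac{w'(\bar x_j)}{w(\bar x_j)}\Big),\qquad C(u)=I-2\gamma\operatorname{diag}(u)+\gamma u(u^2)^T. \tag{4.2}$$
For $i\ne j$, this reads
$$M_{ij}=\frac\gamma N\,w(\bar x_i)w(\bar x_j)u_iu_j\,\mathcal E(\bar x_j),\qquad \mathcal E(t)=-\frac{tw'(t)}{w(t)}. \tag{4.3}$$
Thus $M$ is symmetric only if all the numbers $\mathcal E(\bar x_j)$ agree. This lack of symmetry is the source of the cycles.

We call $\zeta^1,\dots,\zeta^p$, with $p\ge2$, a *$p$-orbit* of a matrix $M$ if
$$\langle M\zeta^k,\zeta^{k+1}-\zeta^j\rangle>0\quad\text{for all }k\text{ and all }j\not\equiv k+1 \pmod p. \tag{4.4}$$
These conditions are open in $M$ and in the points, and they force the points to be distinct. For any matrix $E$, an orbit of $E^TME$ is mapped by $E$ to an orbit of $M$.

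**Lemma 4.1.** *Let $B$ be a $2\times2$ matrix with symmetric part $S$, and suppose $b=|B_{12}-B_{21}|/2>0$. If $S$ has a negative eigenvalue, then $B$ has a 2-orbit. Otherwise $B$ has an orbit of length $\lfloor\pi/\theta\rfloor+1$, where $\theta\in(0,\pi/2]$ is defined by $\cot\theta=\sqrt{\det S}/b$.*

*Proof.* If $\zeta^TS\zeta<0$, then $\zeta,-\zeta$ is a 2-orbit.

Otherwise, $p=\lfloor\pi/\theta\rfloor+1$ satisfies $\pi/p<\theta<3\pi/p$. When a vertex of the regular $p$-gon on the unit circle is rotated through θ, the unique nearest vertex is the next one. So this polygon is an orbit of the rotation.

If $S$ is positive definite, then $S^{-1/2}BS^{-1/2}$ is a positive multiple of the rotation through $\pm\theta$, and the claim follows. If $S$ is singular, then $\theta=\pi/2$. Choose orthonormal coordinates in which $S=\operatorname{diag}(s,0)$. As $t\to0$, congruence by $\operatorname{diag}(t,1/t)$ brings $B$ arbitrarily close to $b$ times the rotation through $\pm\pi/2$. The claim follows from the openness of (4.4). □

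### 4.2 Realization by a least absolute deviation problem

An LAD loss is a finite sum of absolute values of affine functions. Since the data can be multiplied by λ, we take $\lambda=1$.

**Lemma 4.2.** *Suppose that, at some positive $\bar x\in\mathbb R^m$, the matrix $M$ is nonsymmetric and has a $p$-orbit. Let $\omega>0$. Then there are a loss $L(x)=\|y_0-A_0x\|_1$, distinct positive points $x^1,\dots,x^p$ and $\alpha>0$ such that, with $W_0=\omega I$ and $W_k=W(x^k)$ for $1\le k\le p$,*
$$\operatorname{dist}\big(0,\mathcal G(W_k,x)\big)\ge\alpha\qquad\text{for all }x\ne x^{k+1},\ 0\le k\le p. \tag{4.5}$$
*The matrix $A_0$ has full column rank, and its columns have a common norm larger than ω. For $\omega=1$, the points form a forced cycle.*

*Proof.* We first arrange the initial step. Let $g_0$ be the gradient of $R(\omega x)$ on the positive orthant. Its Jacobian is symmetric, whereas the Jacobian $-M-H$ of $x\mapsto g(x,x)$ at $\bar x$ is not. So the two fields do not agree on any neighborhood of $\bar x$. After moving $\bar x$ slightly, we may assume that
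$$a_0:=g(\bar x,\bar x)-g_0(\bar x)\ne0.$$
After moving the orbit slightly and relabeling it cyclically, we may also assume that $\langle a_0,\zeta^j\rangle$ is largest only at $j=1$.

Put $a_k=M\zeta^k$ for $1\le k\le p$, and let $Z=\operatorname{conv}\{\zeta^1,\dots,\zeta^p\}$. There is $\beta>0$ such that
$$\langle a_k,\zeta^{k+1}-\xi\rangle\ge\beta\|\zeta^{k+1}-\xi\|\qquad(\xi\in Z,\ 0\le k\le p). \tag{4.6}$$
Indeed, this holds at the points $\zeta^j$ for small β, and it extends to $Z$ by convexity. For $0<\delta\le1$, set $x^k=\bar x+\delta\zeta^k$ and $\Pi=\bar x+\delta Z$.

Next we cancel the constant term and the term $H\xi$ in (4.1). Every subgradient of
$$\chi(t)=\frac{\delta^2}2\sum_{|i|\le N_0}|t-i\delta^2|$$
at a point with $|t|\le N_0\delta^2$ lies within $\delta^2/2$ of $t$. Write $H=\sum_jh_jh_j^T$ and define
$$L_1(x)=\big|Y-\langle g(\bar x,\bar x),x\rangle\big|+\sum_j\chi(\langle h_j,x-\bar x\rangle).$$
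Take $Y$ and $N_0=N_0(\delta)$ large. Then every $q\in\partial L_1(x)$ with $x\in\Pi$ equals $-g(\bar x,\bar x)+H(x-\bar x)+O(\delta^2)$. By (4.1), we can fix δ so small that Π lies in the positive orthant and, for all such $x$ and $q$,
$$\|q+g_0(x)+a_0\|\le\frac\beta2,\qquad\|q+g(x^k,x)+\delta a_k\|\le\frac{\beta\delta}2\quad(1\le k\le p). \tag{4.7}$$

Finally we confine the stationary points to Π. Write this polytope as a finite intersection of slabs $b_j\le\langle n_j,x\rangle\le b_j'$, allowing $b_j=b_j'$. The $n_j$ span $\mathbb R^m$ because Π is bounded. The function
$$L_2(x)=K\sum_j\big(|\langle n_j,x\rangle-b_j|+|\langle n_j,x\rangle-b_j'|\big)$$
equals a constant plus $2K$ times the sum of the constraint violations. By Hoffman's bound [9], this sum is at least $c_0\operatorname{dist}(x,\Pi)$ for some $c_0>0$. Thus $L_2$ is constant on Π and exceeds that constant by at least $2Kc_0\operatorname{dist}(x,\Pi)$ elsewhere. Let $L=L_1+L_2$.

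Outside Π, every subgradient of $L_2$ has norm at least $2Kc_0$. The other terms of $\mathcal G(W_k,x)$ are bounded uniformly in $x$. For large $K$, every element of $\mathcal G(W_k,x)$ therefore has norm at least one.

For $x\in\Pi$, every subgradient of $L_2$ has nonpositive inner product with $x^{k+1}-x$. By (4.6) and (4.7), every $q'\in\mathcal G(W_k,x)$ then satisfies
$$\langle q',x^{k+1}-x\rangle\le-\frac{\beta\delta}2\|x^{k+1}-x\|.$$
This proves (4.5) with $\alpha=\min\{1,\beta\delta/2\}$.

Adding terms $t_i(|x_i-Y'|+|x_i+Y'|)$ to $L_2$, with $t_i\ge0$ and $\Pi\subset[-Y',Y']^m$, preserves the two properties of $L_2$ that we used. We choose the $t_i$ so that the column norms are equal and larger than ω.

Since $A_0$ has full column rank and $R\ge0$, each subproblem has a global minimizer. It is stationary, so it equals $x^{k+1}$ by (4.5). □

### 4.3 Existence and least length of cycles

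**Theorem 4.3.** *For every $\gamma\in(0,1]$, every $\lambda>0$ and every nonconstant weight rule, there is an LAD problem with two unknowns that has a forced cycle.*

*Proof.* If $\mathcal E$ were constant, then $w$ would be a multiple of a power of $t$. Since $w$ has a finite positive limit at zero, it would then be constant. So there are $\bar x_1,\bar x_2>0$ with $\mathcal E(\bar x_1)\ne\mathcal E(\bar x_2)$. By (4.3), $M$ is nonsymmetric. Apply Lemmas 4.1 and 4.2. □

For the rule (1.3), let $P_m(\gamma)$ be the least length of a forced cycle among LAD problems with $m$ unknowns, and let $P(\gamma)=\min_{m\ge2}P_m(\gamma)$.

**Theorem 4.4.** *For all $m\ge2$, $\varepsilon>0$ and $\gamma\in(0,1]$,*
$$\frac{2\pi}{\sigma_m}\Big(\frac1\gamma-1-\sqrt2\Big)<P_m(\gamma)\le\frac{2\pi}{\sigma_m\gamma}+2.$$
*Moreover, $P_m(\gamma)=2$ if and only if $\gamma>1/\sqrt2$. In particular, (1.4) holds, and $P_2(\gamma)=6\sqrt3\pi/\gamma+O(1)$.*

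*Proof.* Theorem 3.3 gives the lower bound and excludes length two for $\gamma\le1/\sqrt2$.

Let $u$ be a positive unit vector with $\sigma=\sigma(u)>0$. It arises from the point $\bar x$ defined by $\bar x_i/(\bar x_i+\varepsilon)=u_i/2$. For the rule (1.3), formula (4.2) becomes $M=\bar WC(u)\bar W$. Write $u^2=(\sum u_i^3)u+\sigma f$, where $f$ is a unit vector orthogonal to $u$, and let $E$ have columns $\bar W^{-1}u$ and $\bar W^{-1}f$. Then
$$E^TME=\begin{pmatrix}1-\gamma\sum u_i^3&-\gamma\sigma\\-2\gamma\sigma&1-2\gamma\sum u_if_i^2\end{pmatrix}.$$
In Lemma 4.1 we have $b=\gamma\sigma/2\le1/\sqrt{27}$. If the symmetric part $S$ has a negative eigenvalue, there is a 2-orbit. Otherwise the diagonal entries of $S$ lie in $[0,1]$, so $\det S\le1$ and $\theta\ge\arctan b\ge b/(1+b^2)$. In both cases there is an orbit of length at most
$$\frac\pi b+\pi b+1<\frac{2\pi}{\gamma\sigma}+2.$$
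Lemma 4.2 turns it into a forced cycle. Letting $\sigma(u)\to\sigma_m$ gives the upper bound.

Now let $\gamma>1/\sqrt2$ and $d=(1,-1,0,\dots,0)^T$. As $u\to(1,1,0,\dots,0)^T/\sqrt2$, we have $d^TC(u)d\to2(1-\sqrt2\gamma)<0$. Choose a nearby positive unit vector $u$ whose entries are not all equal. Then $M$ is nonsymmetric and $\pm\bar W^{-1}d$ is a 2-orbit. Lemma 4.2 gives $P_m(\gamma)=2$.

The last assertions follow from Lemma 2.2 and $3\sqrt3\pi(1+\sqrt2)<40$. □

**Remark 4.5.** For the four values of γ tested in [13], we obtain $26\le P(1/4)\le67$, $3\le P(1/2)\le34$ and $P(3/4)=P(1)=2$.

### 4.4 A modification that terminates

Theorem 4.3 shows that changing $w$ cannot remove the cycles. The standard majorization principle [4, 11] does remove them, as follows.

Let $w$ be nonincreasing and put $\phi(t)=\int_0^tw$. Given an iterate $z$, let $v=\phi(|z|)/\|\phi(|z|)\|$, with $v=0$ if $z=0$. Consider
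$$\min_x\ \|y-Ax\|_1+\lambda\sum_i(1-\gamma v_i)\,w(|z_i|)\,|x_i|. \tag{4.8}$$
This is a linear program over the fixed polyhedron in [13, (4.3)]. Stop if $z$ solves it. Otherwise move to an optimal vertex.

**Proposition 4.6.** *This iteration stops after finitely many steps on every data set.*

*Proof.* The Cauchy–Schwarz inequality and the concavity of φ give
$$R(\phi(|x|))\le\sum_i(1-\gamma v_i)\phi(|x_i|)\le R(\phi(|z|))+\sum_i(1-\gamma v_i)w(|z_i|)(|x_i|-|z_i|).$$
So every move strictly decreases $\|y-Ax\|_1+\lambda R(\phi(|x|))$, and no vertex is visited twice. □

## 5 Examples

In this section, we first give a small instance that can be checked by hand. We then show that nonconvergence also occurs with random high dimensional data.

### 5.1 A cycle with four observations

Take $\lambda=\gamma=1$, $\varepsilon=10^{-3}$ and
$$L(x)=10\big(|x_1+5x_2-15|+|x_2-1|+|x_2-2|\big)+0.16\,|x_2-1.5|.$$
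We claim that $x^1=(10,1)$, $x^2=(5,2)$ is a forced cycle.

Consider the segment $x(t)=(10-5t,1+t)$, $0\le t\le1$. Off this segment, every subgradient of the first term of $L$ has norm at least $20/\sqrt{26}>3.9$. The other terms of $\mathcal G(W,x)$ have total norm at most $0.16+\sqrt2+1<2.6$ when $\|W\|\le1$. So all stationary points lie on the segment.

On the segment, $L$ equals a constant plus $0.16|t-1/2|$. The function $h(t)=R(Wx(t))$ is concave, and its derivative has the following rounded values.

| $W$ | $h'(0)$ | $h'(1/2)$ | $h'(1)$ |
|---|---|---|---|
| $I$ | 0.88 | 0.71 | 0.27 |
| $W(x^1)$ | 0.15 | −0.17 | −0.35 |
| $W(x^2)$ | 0.35 | 0.17 | −0.15 |

Since $h'$ is decreasing, all one-sided slopes of the objective along the segment are positive in the first and third cases and negative in the second. The unique stationary points are therefore $x^1$, $x^2$ and $x^1$, respectively.

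### 5.2 Gaussian design with heavy-tailed noise

A large random LAD loss is approximately quadratic near the true coefficient vector. We therefore first transfer the cycle to a quadratic loss. The idea is to add many small variables whose ℓ₁ penalty reproduces the loss in Lemma 4.2.

Let $B_1,\dots,B_p$, $p\ge2$, be disjoint closed balls. We say that a convex loss *rotates* these balls if the following hold for $\lambda=1$.

(i) All stationary points for $W=I$ lie in the interior of $B_1$.

(ii) For every $k$ and $z\in B_k$, all stationary points for $W=W(z)$ lie in the interior of $B_{k+1}$.

**Lemma 5.1.** *For every $\gamma\in(0,1]$ and every nonconstant weight rule, there are an integer κ, a positive definite $\kappa\times\kappa$ correlation matrix Σ, a number $K>0$ and $x^*\in\mathbb R^\kappa$ such that*
$$Q(x)=\tfrac K2(x-x^*)^T\Sigma(x-x^*)$$
*rotates some family of balls.*

*Proof.* Let $\omega=w(0)$. As in Theorem 4.3, Lemma 4.2 supplies $A_0$, $y_0$, points $x^k$ and α. Let $A_0$ have $n_0$ rows and column norm $a>\omega$. For a large integer $J$, introduce variables $t=(t^1,\dots,t^J)\in(\mathbb R^{n_0})^J$, and put $d^j=t^j-(y_0-A_0x)/(J\omega)$. Define
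$$Q_J(x,t)=\frac{\|x\|^2}{2J}+\frac{J^2}2\Big[(1-\vartheta)\sum_j\|d^j\|^2+\vartheta\Big\|\sum_jd^j\Big\|^2\Big].$$
Its Hessian is positive definite for $0<\vartheta<1$. The diagonal entries are $J^2$ for the $t$ variables and
$$J^{-1}+J^2(a/\omega)^2\big[(1-\vartheta)/J+\vartheta\big]$$
for the $x$ variables. We choose $\vartheta=\vartheta_J$ to make these equal, so that $\vartheta_J\to\omega^2/a^2\in(0,1)$. Then $Q_J$ has the required form up to an additive constant.

Consider the loss $\mu Q_J$ with $\mu\in\{1,\omega\}$. Take diagonal weights $W$ on $x$ and $W'$ on $t$ satisfying
$$\|W-W_k\|\le\eta,\qquad\|W'-\omega I\|\le\eta \tag{5.1}$$
for some $0\le k\le p$. We claim that, for a small fixed $\eta>0$, all stationary points approach $(x^{k+1},0)$ as $J\to\infty$, uniformly over these weights.

To prove this, fix $k$ and μ and take any sequence of such weights and stationary points with $J\to\infty$. There are $s\in\partial_1(x)$, $s'\in\partial_1(t)$ and $(v,v')\in\partial_2(Wx,W't)$ such that
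$$\mu\nabla_tQ_J=-W'(s'-\gamma v'),\qquad\frac{\mu x}J-A_0^T\bar s+W(s-\gamma v)=0. \tag{5.2}$$
Here $\bar s$ is the average of the $J$ blocks of $\omega^{-1}W'(s'-\gamma v')$.

The first equation gives $J^2(1-\vartheta)\|d\|=O(\sqrt J)$. Hence, uniformly in $j$,
$$J\omega t^j=y_0-A_0x+O(J^{-1/2}). \tag{5.3}$$
Let $\tilde s\in[-1,1]^{n_0}$ be the average of the blocks of $s'$. By (5.3), $\tilde s_i$ is the sign of $(y_0-A_0x)_i$ unless this residual is $O(J^{-1/2})$. Since $\|v'\|\le1$, we also have
$$\|\bar s-\tilde s\|_\infty\le\eta/\omega+O(J^{-1/2}).$$

Take the inner product of the second equation in (5.2) with $x$. Since $\langle W(s-\gamma v),x\rangle\ge0$, for $\eta\le\omega/4$ and large $J$ we get
$$\langle\bar s,y_0\rangle\ge\langle\bar s,y_0-A_0x\rangle\ge\tfrac12\|y_0-A_0x\|_1-o(1).$$
Thus $x$ is bounded, and (5.3) gives $\|t\|\to0$.

Pass to a subsequence on which $x,W,s,\tilde s,v$ converge. Denote the limits of $x$ and $W$ by $\hat x$ and $\hat W$. The limits of $s,\tilde s,v$ belong to $\partial_1(\hat x)$, $\partial_1(y_0-A_0\hat x)$ and $\partial_2(\hat W\hat x)$, respectively. By (5.2), the set $\mathcal G(\hat W,\hat x)$ for the loss of Lemma 4.2 contains an element of norm $O(\eta)$. So does $\mathcal G(W_k,\hat x)$, because $W\mapsto W^2x/\|Wx\|$ is Lipschitz near $W_k$ uniformly in $x\ne0$, and the case $\hat x=0$ is immediate. The constants depend only on the data of Lemma 4.2. For small η, (4.5) forces $\hat x=x^{k+1}$, which proves the claim.

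Let $B_k$ be the ball of radius $r$ about $(x^k,0)$. By continuity of $w$, we can choose $r$, independently of $J$, so that the balls are disjoint and every point of $B_k$ produces weights satisfying (5.1). For large $J$, the claim with $\mu=1$ gives (ii). Stationarity for $Q_J$ with weights $I$ is equivalent to stationarity for $\omega Q_J$ with weights $\omega I$. So the claim with $\mu=\omega$ and $k=0$ gives (i). □

In particular, reweighting also fails for the least squares loss.

We now specify the random model, with $\kappa,\Sigma,K,x^*$ and $B_1,\dots,B_p$ fixed as in Lemma 5.1. Let $n\to\infty$ with $m\ge2n$ and $\log m=o(n)$. The rows of $\tilde A$ are independent $N(0,\operatorname{diag}(\Sigma,I_{m-\kappa}))$ vectors, and $A$ is obtained by scaling each column to norm $\sqrt n$. The variables $e_i$ are i.i.d. and independent of $\tilde A$. They have median zero and a bounded density $f$ that is continuous and positive at zero. This includes Gaussian and Cauchy noise. For a fixed $c\ge\max\{1,1/w(0)\}$, set
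$$\lambda=2c\sqrt{n\log m},\qquad\tau_n=\frac{2f(0)n}{K\lambda},\qquad y=A\binom{x^*}{0}+\tau_ne.$$

**Theorem 5.2.** *Let $\gamma\in(0,1]$ and let $w$ be a nonconstant weight rule. Run (1.2) in the above model with the inner loop described in Section 2. With probability tending to one,*
$$x^{(l)}\in B_l\times\{0\}\qquad\text{for every }l\ge1,$$
*where the balls are indexed modulo $p$. In particular, the iterates do not converge. If the model is built from (1.3) with $\varepsilon=10^{-3}$, the same conclusion holds for the adaptive choice of ε in [13].*

*Proof.* Let $S=\{1,\dots,\kappa\}$. We first study the problem restricted to $S$, whose normalized loss is
$$L_n(x)=\lambda^{-1}\big(\|y-A_Sx\|_1-\tau_n\|e\|_1\big).$$
The expectation $\mathbb E(|e_1-t|-|e_1|)$ lies between $0$ and $\|f\|_\infty t^2$, and it equals $(f(0)+o(1))t^2$ as $t\to0$. Note that $\tau_n\to\infty$. If the columns are not rescaled, dominated convergence gives $\mathbb EL_n(x)\to Q(x)$, while $\operatorname{Var}L_n(x)=O(n/\lambda^2)\to0$.

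Pointwise convergence in probability of convex functions implies uniform convergence in probability on compact sets [12]. The column scaling factors tend to one in probability, uniformly over all $m$ columns, because $\log m=o(n)$. Hence $L_n\to Q$ uniformly on compact sets, in probability, for the rescaled columns as well.

Fix a closed ball $\mathcal B$ about zero on whose boundary $Q>Q(0)+1$. The penalty in (2.1) is nonnegative for $\|v\|\le1$ and vanishes at zero. So every solution of a restricted problem (2.1) satisfies $L_n(x)\le L_n(0)$. By convexity, with probability tending to one, all such solutions lie in $\mathcal B$.

Every convex loss sufficiently close to $Q$ on a sufficiently large ball rotates $B_1,\dots,B_p$. Otherwise there would be convex losses converging locally uniformly to $Q$, with stationary points violating (i) or (ii). These points lie in $\mathcal B$, and the weights and the vectors $v$ range over compact sets. Passing to the limit in (2.1) would give a stationary point of $Q$ violating (i) or (ii). Thus $L_n$ rotates the balls with probability tending to one.

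It remains to show that the other coordinates stay zero. We use a primal-dual witness argument, as in [14], uniformly over $\mathcal B$. We claim that, with probability tending to one,
$$|A_j^Ts|<2\sqrt{n\log m}\quad\text{for all }j\notin S,\ x\in\mathcal B,\ s\in\partial_1(y-A_Sx). \tag{5.4}$$

Let $a_i$ be the $i$th row of $A_S$ and $C_0=\max_{x\in\mathcal B}\|x-x^*\|$. Every $s$ in (5.4) agrees with $\operatorname{sgn}(e)$ outside
$$T=\{i:\tau_n|e_i|\le C_0\|a_i\|\},$$
and $|T|=o_P(n)$ because $\tau_n\to\infty$. Almost surely, no more than κ residuals vanish at any $x$. An arrangement of $n$ hyperplanes in $\mathbb R^\kappa$ has $O(n^\kappa)$ faces. Hence all these $s$ lie in the convex hull of $O(n^\kappa)$ sign vectors, which are determined by $(A_S,e)$ and agree with $\operatorname{sgn}(e)$ outside $T$.

Conditionally on $(A_S,e)$, the columns $\tilde A_j$, $j\notin S$, are standard Gaussian. A union bound gives $\max_{j\notin S}|\tilde A_j^T\operatorname{sgn}(e)|\le\sqrt{3n\log m}$ with probability tending to one. It also gives
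$$\max_{j\notin S}\,\sup_s|\tilde A_j^T(s-\operatorname{sgn}(e))|=O_P\big(\sqrt{|T|\log(mn^\kappa)}\big)=o_P\big(\sqrt{n\log m}\big).$$
Since the scaling factors tend to one, (5.4) follows.

Now consider a full problem (2.1) in which $v$ is supported on $S$ and the weights $w_j$ outside $S$ equal $1$ or $w(0)$. Let $x$ solve its restriction to $S$, and let $s\in\partial_1(y-A_Sx)$ be the vector in its optimality condition. By convexity, the objective at any $x'\in\mathbb R^m$ exceeds that at $(x,0)$ by at least
$$\sum_{j\notin S}\big(\lambda w_j-|A_j^Ts|\big)|x'_j|.$$
All the coefficients are positive by (5.4). So every solution of the full problem is supported on $S$.

By induction, all inner and outer iterates are supported on $S$, and each outer iterate is stationary for the restricted problem. Since $L_n$ rotates the balls, the first assertion follows.

Finally, $i_0=n/[4\log(m/n)]\to\infty$, while the iterates have at most κ nonzero entries. The adaptive rule therefore returns $\varepsilon=10^{-3}$ in every round. □

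**Remark 5.3.** In this model, $\tau_n\sqrt{\log m/n}$ is constant. The oscillation thus has the same order in $n$ and $m$ as the usual statistical error at noise scale $\tau_n$. The matrix Σ is fixed but badly conditioned, and we make no claim about designs with independent columns.

## 6 Conclusions

We have shown that the outer loop of the reweighted ℓ₁ − γℓ₂ method can cycle for every γ ∈ (0,1] and every nonconstant weight rule, even when all subproblems are solved globally. The cause is that the field $x\mapsto g(x,x)$ is not a gradient. For the standard weights, the size of its curl determines the least cycle length $3\sqrt3\pi/\gamma$ up to an additive constant, and cycles of length two appear exactly above $\gamma=1/\sqrt2$. Nonconvergence persists for correlated Gaussian designs with Gaussian or Cauchy noise. A guarantee of termination therefore requires an additional safeguard, such as a bound on the number of rounds, or a different update, such as (4.8).
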